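# Strip tours and the best fixed order for the random planar TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a linear order on the unit square is chosen in advance, and that $n$ independent uniform points are then visited in that order. The strip tour of Beardwood, Halton and Hammersley (1959), of expected length about $0.92116\sqrt n$, is of this kind. We ask whether it is asymptotically the best one. For the sum of squared edge lengths we prove that it is: the least expected cost tends to $2/\sqrt3$, and strips attain this limit. For ordinary length we prove that it is not: slightly wavy strips beat straight strips of every height, by a margin that we do not make explicit. The best constant for length exceeds $0.882$, and it is the limit of the probabilistic TSP constant as the coverage probability tends to zero.

## 1 Introduction

Write $TSP(X_1,\dots,X_n)$ for the length of a shortest tour through $n$ independent uniform points of $[0,1]^2$. Its growth was determined by Beardwood et al. [1].

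**Theorem 1.** There is a constant $\beta_2$ such that $TSP(X_1,\dots,X_n)/\sqrt n\to\beta_2$ almost surely.

To bound $\beta_2$, they cut the square into strips of height $h/\sqrt n$ and sorted the points of each strip by $x$-coordinate. This tour has expected length $(F(h)+o(1))\sqrt n$, where

$$F(h)=\frac1h\,\mathbb E\sqrt{Z^2+h^4(U-U')^2}$$

and $Z\sim\text{Exp}(1)$, $U,U'\sim\text{Unif}(0,1)$ are independent. Put

$$\beta_S=\min_{h>0}F(h)\le F(\sqrt3)\approx0.92116 .$$

Steinerberger [15] observed that some groups of consecutive points are better visited in a zigzag. Yu and Carlsson [16] permuted such groups systematically and brought the bound below $0.904$. Gaudio and Guan [8] also moved points between strips, and Dong and Cao [5] reached $0.6421\le\beta_2\le0.8810$. All these improved tours are chosen after looking at the points, whereas the strip order is fixed beforehand. We ask how well one can do without looking.

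**Definition 1.** A *fixed order* on a region is a total order $\prec$ whose graph is a Borel set. The *$q$-cost* of points $z_1\prec\dots\prec z_m$ is $\sum_{i=1}^m\|z_{i+1}-z_i\|^q$, where $z_{m+1}=z_1$. Let $FIX_q(n)$ be the infimum, over fixed orders on $[0,1]^2$, of the expected $q$-cost of $X_1,\dots,X_n$. The order may depend on $n$.

In this paper we prove that

$$\lim_{n\to\infty}FIX_2(n)=\frac2{\sqrt3},$$

with the limit attained by strips, and that

$$0.882<\alpha<\beta_S,\qquad\text{where }\ \alpha=\lim_{n\to\infty}\frac{FIX_1(n)}{\sqrt n}.$$

Earlier work on random points concerns particular fixed orders, mainly space-filling curves [7, 9, 13]. The Sierpiński order, for example, gives length about $0.956\sqrt n$ [13]. Lower bounds for all orders have been studied for worst-case point sets [10]. For random points, the only earlier lower bound on $\alpha$ that we know is $\beta_2$.

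The closest problem is the probabilistic TSP of Jaillet [11]. A tour through $N$ uniform customers is planned, each customer is present independently with probability $p$, and absent customers are skipped. The least expected length, averaged over the locations, is $(\beta(p)+o(1))\sqrt{Np}$, where $\beta_2\le\beta(p)\le\min\{0.9212,\ \beta_2/\sqrt p\}$ [2, 11]. Bertsimas et al. [3] conjectured that $\beta(p)=\beta_2$. The simulations of Bowler et al. [4] instead suggested a limit of $0.872\pm0.002$ as $p\to0$. We show that this limit is $\alpha$. It therefore lies above both that estimate and the upper bound on $\beta_2$ in [5], and strictly below the strip constant.

## 2 Approaches for fixed orders

### 2.1 Prior work and preliminaries

We work in the square $Q_n=[0,\sqrt n]^2$ with $q\in\{1,2\}$. Given a fixed order, define the *rank* $T(z)$ as the area of $\{z':z'\prec z\}$. If $X$ is uniform in $Q_n$, then $\mathbb E(T(X)/n)^j$ is the probability that $X$ is the last of $j+1$ independent points, which is $1/(j+1)$. Hence $T(X)$ is uniform on $[0,n]$, and sorting a random sample by $\prec$ is almost surely the same as sorting it by rank.

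We read ranks modulo $n$. Let $P_t$ have the conditional law of $X$ given $T(X)=t$, and let $\tau$ be uniform on $[0,n]$ and independent of $Z$. Draw $P_\tau$ and $P_{\tau+s}$ independently given their ranks, and set

$$\Delta_s=P_{\tau+s}-P_\tau,\qquad C_q=\mathbb E\|\Delta_Z\|^q .$$

**Lemma 1.** The expected $q$-cost of a unit-intensity Poisson process in $Q_n$ is $n(1-e^{-n})C_q$. Moreover,

$$n^{q/2-1}FIX_q(n)=(1+o(1))\inf_\prec C_q+o(1),$$

and $\inf_\prec C_1$ converges as $n\to\infty$ through the reals. In particular, $\alpha$ exists.

**Proof.** Given their ranks, the sample points are independent with the laws of the $P_t$. The cyclic rank gap from a point to its successor has density $e^{-s}$ on $[0,n]$ in the Poisson case. Since the law of $\Delta_s$ is $n$-periodic in $s$, the first claim follows.

For $n$ independent points the gap has density $\frac{n-1}{n}(1-s/n)^{n-2}$. This is $(1+o(1))e^{-s}$ uniformly for $s\le\log^2n$. Larger $s$ contribute $o(1)$ under either density, because $\|\Delta_s\|^q\le2n$. Rescaling gives the second claim.

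Let $\ell(n)$ be the infimum of the expected length in the Poisson case. Deleting points does not lengthen a tour, so $\ell$ is nondecreasing. Visiting $m^2$ copies of $Q_n$ row by row gives $\ell(m^2n)\le m^2(\ell(n)+O(\sqrt n))$. Thus $\limsup_N\ell(N)/N\le\ell(n)/n+O(n^{-1/2})$ for every $n$, and $\ell(n)/n$ converges. ∎

Our geometric tool is the classical bound on the area near a curve. Mosconi and Tilli [12] used it to show that parallel lines asymptotically minimize the average distance to a connected planar set of given length. Let $\mathcal C$ be the space of $n$-periodic $C^1$ curves $c:\mathbb R\to\mathbb R^2$.

**Lemma 2.** Let $c\in\mathcal C$ and $b>0$, and let $\rho$ be nondecreasing and $C^1$ with $\rho(0)=0$. Then

$$\mathbb E\,\rho(\|P_\tau-c(\tau)\|)\ge\int_0^b\rho'(r)\Big(1-2r\,\mathbb E\|c'(\tau)\|-\frac{\pi r^2}n\Big)dr .$$

**Proof.** Moving a disc of radius $r$ by a distance $d$ covers new area at most $2rd$. Taking finer and finer partitions of $c$, we see that its open $r$-neighborhood has area at most $\pi r^2+2rn\,\mathbb E\|c'(\tau)\|$. Since $P_\tau$ is uniform in $Q_n$, the bracket is a lower bound for $\mathbb P(\|P_\tau-c(\tau)\|\ge r)$. ∎

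### 2.2 Analysis of squared edge lengths

For a bounded Borel map $g:Q_n\to\mathbb R^2$, put $\bar g(t)=\mathbb E\,g(P_t)$ and $g^\circ=g(P_\tau)-\bar g(\tau)$. Let $\hat g(\omega)$, for $\omega\in\frac{2\pi}n\mathbb Z$, be the Fourier coefficients of $\bar g$. Given $\tau$, the increment $g(P_{\tau+s})-g(P_\tau)$ is its conditional mean plus two independent centered terms. Parseval's identity therefore gives

$$\mathbb E\|g(P_{\tau+s})-g(P_\tau)\|^2=2\,\mathbb E\|g^\circ\|^2+\sum_\omega|e^{i\omega s}-1|^2\|\hat g(\omega)\|^2. \tag{1}$$

We also use, for $a>0$,

$$\mathbb E|e^{i\omega Z/a}-1|^2=\frac{2\omega^2}{a^2+\omega^2}. \tag{2}$$

Throughout, $f$ denotes the identity map $f(z)=z$.

**Theorem 2.** Every fixed order on $Q_n$ satisfies

$$C_2\ge\frac2{\sqrt3}-\frac{3\pi}{4n}.$$

There are strip orders with $C_2\to2/\sqrt3$ as $n\to\infty$.

**Proof.** Let $c$ have Fourier coefficients $\hat f(\omega)/(1+\omega^2)$. Its differentiated series converges absolutely, so $c\in\mathcal C$. By (1) and (2),

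$$\mathbb E\|P_\tau-c(\tau)\|^2+\mathbb E\|c'(\tau)\|^2=\mathbb E\|f^\circ\|^2+\sum_\omega\frac{\omega^4+\omega^2}{(1+\omega^2)^2}\|\hat f(\omega)\|^2=\frac{C_2}2 .$$

The left side is an energy of the elastic net type [6]. Write $l=\mathbb E\|c'(\tau)\|$. Lemma 2 with $\rho(r)=r^2$ and Jensen's inequality give

$$\frac{C_2}2\ge b^2-\frac43b^3l+l^2-\frac{\pi b^4}{2n}\ge b^2-\frac49b^6-\frac{\pi b^4}{2n}.$$

Taking $b^2=\sqrt3/2$ proves the lower bound.

For the construction, choose even integers $m$ with $h=\sqrt n/m\to12^{1/4}$, and cut $Q_n$ into $m^2$ cells of side $h$. Follow the cycle of cells that sweeps the rows in alternating directions and returns through the first column. Sort each cell along the direction in which the cycle leaves it, breaking ties by the other coordinate.

For fixed $s$, the ranks $[\tau,\tau+s]$ lie in one horizontal run with probability tending to one. Also $\|\Delta_s\|=O(1+s)$ uniformly in $n$. By dominated convergence,

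$$C_2=\frac2{h^2}+\frac{h^2}6+o(1)\to\frac2{\sqrt3}. \qquad ∎$$

## 3 Derivation of the lower bound

A second moment can be carried by a few long edges, so Theorem 2 alone gives no lower bound for $C_1$. We therefore use the Huber function

$$\rho_\delta(\|x\|)=\max_{\|W\|\le1}\Big(\langle W,x\rangle-\frac\delta2\|W\|^2\Big),\qquad \rho_\delta'(r)=\min\{r/\delta,1\}. \tag{3}$$

An edge length $r$ is split into $\rho_\delta(r)$ and $r-\rho_\delta(r)$. We bound the first part by a dual form of the preceding argument, and the second by rearrangement.

### 3.1 A bounded substitute for the edge

**Lemma 3.** Let $\sigma,\delta>0$ satisfy $b:=\sqrt{\sigma+\delta^2/3}\ge\delta$. For every fixed order there are Borel maps $\phi:Q_n\to\mathbb R^2$ and $v:\mathbb R/n\mathbb Z\to\mathbb R^2$ with $\|\phi\|\le1$ and $\|v\|\le1$, such that $\bar\phi=-\sigma v'$ weakly and

$$\mathbb E\Big[\langle\phi(P_\tau),P_\tau\rangle-\frac\delta2\|\phi(P_\tau)\|^2\Big]\ge b-\frac\delta2-\frac{\pi b^3}{3n}. \tag{4}$$

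**Proof.** Consider

$$\Lambda(c;\phi,v)=\mathbb E\Big[\langle\phi(P_\tau),P_\tau-c(\tau)\rangle-\frac\delta2\|\phi(P_\tau)\|^2+\sigma\langle v(\tau),c'(\tau)\rangle\Big].$$

Since $\tau=T(P_\tau)$, its maximum over $\|\phi\|,\|v\|\le1$ is

$$\mathbb E\,\rho_\delta(\|P_\tau-c(\tau)\|)+\sigma\,\mathbb E\|c'(\tau)\|.$$

We have $\int_0^b2r\rho_\delta'(r)\,dr=\sigma$ and $\rho_\delta(b)=b-\delta/2$. By Lemma 2, this maximum is at least the right side of (4) for every $c\in\mathcal C$.

The admissible pairs $(\phi,v)$ form a weakly compact convex subset of $L^2\times L^2$. The functional $\Lambda$ is concave and weakly upper semicontinuous in $(\phi,v)$, and it is continuous and affine in $c$. Sion's minimax theorem [14] thus allows us to exchange $\inf_c$ and $\max_{\phi,v}$. So a single pair achieves the bound for all $c$.

An affine function that is bounded below is constant. Hence $\mathbb E\langle\bar\phi(\tau),c(\tau)\rangle=\sigma\,\mathbb E\langle v(\tau),c'(\tau)\rangle$ for all $c$, which says that $\bar\phi=-\sigma v'$. Taking $c=0$ gives (4). ∎

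Fix $a>0$, put $\theta=\sigma a^2$, and define

$$D_s=\phi(P_{\tau+s})-\phi(P_\tau)+\theta\int_\tau^{\tau+s}v(t)\,dt .$$

This vector satisfies $\|D_s\|\le2+\theta s$, however long the edge $\Delta_s$ may be.

**Lemma 4.** For every $a'>0$,

$$\mathbb E\langle D_{Z/a},\Delta_{Z/a}\rangle=2\,\mathbb E\langle\phi(P_\tau),P_\tau\rangle,\qquad \mathbb E\|D_{Z/a'}\|^2\le2\,\mathbb E\|\phi(P_\tau)\|^2+\frac{2\theta^2}{a'^2}.$$

**Proof.** Let $\hat v$ denote the Fourier coefficients of $v$, so that $\hat\phi=-i\omega\sigma\hat v$. As a function of $\tau$, the conditional mean of $D_s$ has Fourier coefficients

$$\frac{e^{i\omega s}-1}{i\omega}\,\sigma(a^2+\omega^2)\,\hat v(\omega),$$

where the fraction means $s$ at $\omega=0$. Those of $\Delta_s$ are $(e^{i\omega s}-1)\hat f(\omega)$. Decomposing as in (1) and using (2), we get

$$\mathbb E\langle D_{Z/a},\Delta_{Z/a}\rangle=2\,\mathbb E\langle\phi^\circ,f^\circ\rangle+2\sum_\omega\langle-i\omega\sigma\hat v,\hat f\rangle=2\,\mathbb E\langle\phi(P_\tau),P_\tau\rangle$$

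and

$$\mathbb E\|D_{Z/a'}\|^2=2\,\mathbb E\|\phi^\circ\|^2+2\sigma^2\sum_\omega\frac{(a^2+\omega^2)^2}{a'^2+\omega^2}\|\hat v\|^2 .$$

By Cauchy-Schwarz, the last fraction is at most $\omega^2+a^4/a'^2$. The claim follows from $\sigma^2\omega^2\|\hat v\|^2=\|\hat\phi\|^2$ and $\sum\|\hat v\|^2\le1$. ∎

### 3.2 Rearrangement

Let $A=Z+Z'+Z''$, where $Z'$ and $Z''$ are further independent $\text{Exp}(1)$ variables.

**Lemma 5.** Let $\zeta>0$ be a function of $A$. Uniformly over fixed orders, as $n\to\infty$,

$$\mathbb E\big[\|\Delta_Z\|-\rho_\zeta(\|\Delta_Z\|)\big]\ge\frac8{3\pi}-\mathbb E\frac A{2\pi\zeta}-o(1).$$

**Proof.** Condition on a value $A\le n$. Then $Z$ has density $2(A-s)/A^2$ on $[0,A]$, which is the law of the distance between two independent uniform points of that interval. Hence $\|\Delta_Z\|$ can be sampled by choosing a uniformly placed arc $J$ of ranks of length $A$, and taking the distance between two independent uniform points of $T^{-1}(J)$. This set has area $A$.

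The Riesz rearrangement inequality [17, Theorem 3.7] shows that, among sets $E$ of given area, the disc maximizes $\iint_{E\times E}\psi(\|z-z'\|)\,dz\,dz'$ when $\psi\ge0$ is nonincreasing and compactly supported. Apply it to $\psi(r)=\zeta/2-r+\rho_\zeta(r)$.

In a disc of area $A$, the mean distance is $\frac{128}{45\pi}\sqrt{A/\pi}$ and the mean squared distance is $A/\pi$. Since $\rho_\zeta(r)\le r^2/(2\zeta)$, our conditional expectation is at least

$$\frac{128}{45\pi}\sqrt{\frac A\pi}-\frac A{2\pi\zeta}.$$

For $A>n$ it is nonnegative. Now use $\mathbb E\sqrt{A/\pi}=15/16$. ∎

### 3.3 Selection of parameters

**Theorem 3.** $\alpha>0.882$.

**Proof.** Take

$$\mu=0.17,\qquad \nu=0.07,\qquad \theta=0.85,\qquad \delta=0.7,\qquad \lambda=4/11 .$$

Put $a=1+\mu=1.17$, $a'=1+2\mu-\nu=1.27$ and $\sigma=\theta/a^2$. Then $b>0.8855>\delta$, so Lemma 3 applies. Define

$$W=\lambda e^{-\mu Z}D_Z,\qquad \zeta=\frac{\delta a'(1-\nu)^2}{a\lambda}\,e^{\nu A}.$$

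Since $(2+\theta s)e^{-\mu s}\le5e^{-3/5}<11/4$, we have $\|W\|\le1$.

Weighting by $e^{-(a-1)Z}$ replaces $Z$ by $Z/a$ and contributes a factor $1/a$, and likewise for $a'$. Also $\mathbb E\,e^{\nu(Z'+Z'')}=(1-\nu)^{-2}$. Thus (3), Lemma 4 and (4) give

$$\begin{aligned}
\mathbb E\,\rho_\zeta(\|\Delta_Z\|)&\ge\mathbb E\langle W,\Delta_Z\rangle-\tfrac12\mathbb E\big[\zeta\|W\|^2\big]\\
&\ge\frac{2\lambda}a\mathbb E\langle\phi(P_\tau),P_\tau\rangle-\frac{\lambda\delta}a\Big(\mathbb E\|\phi(P_\tau)\|^2+\frac{\theta^2}{a'^2}\Big)\\
&\ge\frac\lambda a\Big(2b-\delta-\frac{\delta\theta^2}{a'^2}\Big)-o(1).
\end{aligned}$$

Add the bound of Lemma 5, using $\mathbb E[Ae^{-\nu A}]=3(1+\nu)^{-4}$. All errors are uniform in the order, so

$$\alpha\ge\frac8{3\pi}+\lambda\left[\frac1a\Big(2b-\delta-\frac{\delta\theta^2}{a'^2}\Big)-\frac{3a}{2\pi\delta a'(1-\nu)^2(1+\nu)^4}\right].$$

The first term in the bracket exceeds $0.6473$ and the second is below $0.5543$. Hence $\alpha>0.8488+\frac4{11}(0.093)>0.8826$. ∎

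## 4 Derivation of the upper bound

The function $F$ is differentiable and tends to infinity as $h\to0$ or $h\to\infty$. In this section $h$ is a minimizer, so $F(h)=\beta_S$ and $F'(h)=0$. We show that bending a strip of this height shortens its path, and then that bent strips can tile the plane at a smaller loss.

### 4.1 Calculation of the bending coefficient

Let $\Gamma$ be a unit-speed $C^1$ curve with left unit normal $\mathbf n$ and piecewise constant curvature $k$, where $|k|\le\kappa$ and $\kappa$ is small. On $H=\mathbb R\times[-h/2,h/2]$ define

$$\Phi(\xi,y)=\Gamma(\xi)+y\,\mathbf n(\xi),\qquad dV=(1-k(\xi)y)\,d\xi\,dy .$$

Here $dV$ is the area element of $\Phi$. The $\xi$-coordinates of a Poisson process with intensity $dV$ have constant rate $h$. If we sort by $\xi$, the expected length of an edge starting at $\xi$ is therefore

$$G(\xi)=\mathbb E\Big[(1-k(\xi)Y)(1-k(\xi+S)Y')\,\|\Phi(\xi+S,Y')-\Phi(\xi,Y)\|\Big],$$

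where $S=Z/h$ and $Y,Y'\sim\text{Unif}(-h/2,h/2)$ are independent. With $g=\sqrt{S^2+(Y-Y')^2}$, define

$$B=\mathbb E\left[YY'g+\frac{S^2\big((Y+Y')^2+YY'\big)-S^4/12}{2g}-\frac{S^4(Y+Y')^2}{8g^3}\right]. \tag{5}$$

**Lemma 6.** Uniformly in $\Gamma$ and $\xi$, we have $G(\xi)=\beta_S+O(\kappa^2)$. If $k\equiv\kappa$ or $k\equiv-\kappa$ on $[\xi,\xi+\kappa^{-1/6}]$, then

$$G(\xi)=\beta_S+B\kappa^2+O(\kappa^3).$$

**Proof.** Use complex coordinates aligned with $\Gamma'(\xi)$, and let $\vartheta(t)=\int_\xi^{\xi+t}k$. Then

$$\Phi(\xi+s,y')-\Phi(\xi,y)=\int_0^se^{i\vartheta(t)}dt+iy'e^{i\vartheta(s)}-iy=d_0+d_1+O\big(\kappa^2s^2(1+s)\big), \tag{6}$$

where $d_0=s+i(y'-y)$ and $d_1=i\int_0^s\vartheta-y'\vartheta(s)=O(\kappa s(1+s))$. Since $|d_0|\ge s$,

$$0\le|d_0+d_1|-|d_0|-\frac{\langle d_0,d_1\rangle}{|d_0|}\le\frac{|d_1|^2}{2|d_0|}=O\big(\kappa^2s(1+s)^2\big).$$

The part of the integrand of $G$ that is linear in $k$ is

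$$\frac{\langle d_0,d_1\rangle}{|d_0|}-\big(k(\xi)y+k(\xi+s)y'\big)|d_0| .$$

It changes sign under $(y,y')\mapsto(-y,-y')$, so its mean is zero. This proves the first claim.

For the second claim, every edge has length at most $S+h$, so the event $S>\kappa^{-1/6}$ contributes $O(\kappa^3)$. We may therefore take $k$ constant everywhere. The squared edge length is then

$$(Y-Y')^2+(1-kY)(1-kY')\frac4{k^2}\sin^2\frac{kS}2,$$

which equals

$$g^2-kS^2(Y+Y')+k^2\Big(S^2YY'-\frac{S^4}{12}\Big)+O\big(\kappa^3S^2(1+S)^4\big).$$

Take the square root using $g\ge S$ and $\sqrt{1+x}=1+x/2-x^2/8+O(|x|^3)$, which holds for all $x\ge-1$. After multiplying by $(1-kY)(1-kY')$ and taking expectations, the coefficient of $k^2$ is (5). ∎

For squared lengths the same expansion has coefficient $-(h^4-12)^2/(72h^4)$, which vanishes at the optimal height in Theorem 2. For ordinary length the coefficient is strictly negative.

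### 4.2 Numerical analysis

**Lemma 7.** $B<0$.

**Proof.** Put $K=h^2$ and

$$R(w)=\mathbb E\sqrt{Z^2+w^2}-w=\mathbb E\frac Z{\sqrt{Z^2+w^2}}=\int_0^\infty\frac{e^{-wt}}{(1+t^2)^{3/2}}\,dt .$$

Both equalities come from integration by parts. The function $R$ is positive, decreasing and convex, with $R(0)=1$. Appendix 6.1 shows that

$$12h^7B=\frac76K^4-3K^2-\frac{K^5}5+K^6\int_0^1x\,\Psi(x)R(Kx)\,dx, \tag{7}$$

where

$$\Psi(x)=\frac{(1-x)^2(7-34x+15x^2)}{12}-\frac{3(1-x^2)}{2K^2}.$$

*Step 1: a cubic approximation to $R$.* We claim that $(1+t^2)^{-3/2}\ge(1+y)e^{-y}$ for $y=9t/4\ge0$. The logarithm of the ratio of the two sides is

$$y-\log(1+y)-\tfrac32\log(1+16y^2/81).$$

It vanishes at $0$, and its derivative has the sign of $y^2-3y+33/16$. At its only positive local minimum, $y=3/2+\sqrt3/4$, it exceeds $0.02$. This proves the claim.

Taking Laplace transforms shows that $R-R_0$ is nonnegative and nonincreasing, where

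$$R_0(w)=\frac1{w+9/4}+\frac{9/4}{(w+9/4)^2}.$$

Let $R_1$ be the cubic Taylor polynomial of $R_0$ at $7/4$. With $t=(4w-7)/16$,

$$R_1(w)=\frac{25-34t+43t^2-52t^3}{64}\approx0.8196869-0.3964233w+0.1086426w^2-0.0126953w^3 .$$

Since $R_0^{(4)}>0$, the difference $R_0-R_1$ is nonnegative on $[0,\infty)$ and nonincreasing on $[0,7/4]$. Consequently,

$$R\ge R_1\ \text{ on }[0,\infty),\qquad R-R_1\le1-R_1(0)<0.181\ \text{ on }[0,7/4]. \tag{8}$$

*Step 2: locating $K$.* We have $F(h)=h/3+2h^{-5}\int_0^{K}(K-w)R(w)\,dw$, so $F'(h)=0$ reads

$$K=6\int_0^1(3-5x)R(Kx)\,dx .$$

Replace $R(Kx)$ by its secant line through $x=0$ and $x=3/5$. By convexity this can only increase the integral, and we obtain $K\le3+\frac53(1-R(3K/5))$. Thus $K\le14/3$. It follows that $R(3K/5)\ge R_0(14/5)>0.28$, and so $K<4.2$.

*Step 3: replacing $R$ by $R_1$.* Since $K^2<18$,

$$\Psi(x)\le\tfrac1{12}(1-x)(6-42x+49x^2-15x^3).$$

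The cubic factor is at most $6-30x$ on $[0,1/5]$. It is convex on $[1/5,1]$ and negative at both endpoints. Hence $\Psi(x)\le\frac12\max\{1-5x,0\}$, and (8) gives

$$\int_0^1x\,\Psi(x)\,(R-R_1)(Kx)\,dx\le\frac{0.181}{300}.$$

*Step 4: a polynomial inequality.* For $j=0,1,2,3$, the integrals $-\int_0^1x^{j+1}\Psi(x)\,dx$ equal

$$\frac1{40}+\frac3{8K^2},\qquad\frac1{63}+\frac1{5K^2},\qquad\frac{11}{1120}+\frac1{8K^2},\qquad\frac2{315}+\frac3{35K^2}.$$

Substitute these in (7), write $K=3u$, and round each coefficient upward. We find

$$\frac{12h^7B}{K^2}\le-3+7.734u^2-3.259u^3-2.710u^4+1.794u^5-0.777u^6+0.177u^7 .$$

With $u=1+y$, so that $|y|\le1$, the right side is

$$-0.041+0.398y+y^2\big(-8.301-5.504y+0.800y^2+0.849y^3+0.462y^4+0.177y^5\big).$$

The bracket is negative for $|y|\le1$, which settles the case $y\le0$. For $0\le y\le1$ it is below $-6$, and $0.398y-6y^2<0.007$. In both cases $B<0$. ∎

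### 4.3 Wavy strips

**Theorem 4.** $\alpha<\beta_S$.

**Proof.** Put $\epsilon=\kappa^{2/3}$. Let $\Gamma$ consist of circular arcs of length $2\kappa^{-1/3}$ and curvature alternately $\kappa$ and $-\kappa$, with tangent angle oscillating between $-\epsilon$ and $\epsilon$. It is the graph of a periodic function. The band

$$\Sigma=\{\Gamma(\xi)+(0,u):\ \xi\in\mathbb R,\ -h/2\le u<h/2\}$$

tiles the plane under vertical translation by multiples of $h$.

For small $\kappa$, the map $\Phi$ is a bijection from $H$ onto the closed $h/2$-neighborhood of $\Gamma$, and $|y|$ is the distance to $\Gamma$. Indeed, for $z$ in this neighborhood, $\|z-\Gamma(\xi)\|^2$ is strictly convex on the interval where $\Gamma(\xi)$ is within horizontal distance $h/2$ of $z$.

The band $\Sigma$ lies in this neighborhood and contains every point at distance less than $\frac h2\cos\epsilon$ from $\Gamma$. Hence $\Sigma=\Phi(H\setminus E)$, where $E$ is a periodic set within $O(\epsilon^2)$ of the two edges of $H$.

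Let $I$ be one period in $\xi$, and let $E_I$ be the part of $E$ over $I$. Sort a unit-intensity Poisson process in $\Sigma$ by $\xi$. Write $z=(\xi,y)$ and $z'=(\xi+s,y')$, and let $\eta=O(\epsilon^2s)$ be the $V$-measure of the part of $E$ over $(\xi,\xi+s)$. The expected total length of the edges starting over $I$ is

$$\mathcal L=\int_{\xi\in I}\int_{s>0}(1-1_E(z))(1-1_E(z'))\,e^{-hs+\eta}\,\|\Phi(z')-\Phi(z)\|\,dV(z')\,dV(z).$$

Each cross-section of $E$ has length $O(\epsilon^2)$. We may thus replace $(1-1_E(z))(1-1_E(z'))e^\eta$ by

$$1-1_E(z)-1_E(z')+\eta$$

with total error $O(\epsilon^4)|I|$.

The term $1$ contributes $h\int_IG$. The second part of Lemma 6 applies on all but a fraction $O(\kappa^{1/6})$ of $I$, and the first part applies on the rest. So this contribution is $h|I|(\beta_S+B\kappa^2+o(\kappa^2))$.

In the other three terms, replace $dV$ by $d\xi\,dy$ and $\|\Phi(z')-\Phi(z)\|$ by $\|z'-z\|$. By (6), the error is $O(\epsilon^2\kappa)|I|$. Then move each endpoint lying in $E$ to the nearest edge of $H$, with error $O(\epsilon^4)|I|$. By periodicity and Fubini's theorem, the three terms now sum to $-\gamma|E_I|$, where

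$$\gamma=2\,\mathbb E\sqrt{S^2+(Y-h/2)^2}-h\,\mathbb E[Sg].$$

Differentiating

$$hF(h)=\int_0^\infty\int_{-h/2}^{h/2}\int_{-h/2}^{h/2}e^{-hs}\sqrt{s^2+(y-y')^2}\,dy\,dy'\,ds$$

shows that $\gamma=F(h)+hF'(h)=\beta_S$.

One period of $\Sigma$ has area $\mathcal A=h|I|-|E_I|+O(\epsilon^2\kappa)|I|$. Both $\epsilon^4$ and $\epsilon^2\kappa$ are $o(\kappa^2)$, so

$$\mathcal L-\beta_S\mathcal A=(hB+o(1))\,\kappa^2|I| .$$

By Lemma 7 we can fix $\kappa$ with $\mathcal L/\mathcal A<\beta_S$.

Finally, cover $Q_n$ by $O(\sqrt n)$ consecutive vertical translates of a piece of $\Sigma$ made of whole periods, with total area $n+O(\sqrt n)$. Traverse them in alternating directions, sorting by $\xi$ and breaking ties by $y$. Consecutive pieces can be joined through their ends at expected cost $O(1)$ each, and the tour can be closed at cost $O(\sqrt n)$. Deleting the points outside $Q_n$ does not lengthen it. This is a fixed order on $Q_n$ with expected length at most $n\mathcal L/\mathcal A+O(\sqrt n)$, and Lemma 1 completes the proof. ∎

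## 5 Conclusion and future work

Lemma 1, Theorems 2 to 4 and Appendix 6.2 together establish the following.

**Theorem 5.** For independent uniform points in the unit square, $FIX_2(n)\to2/\sqrt3$, and strip orders attain this limit. Also $FIX_1(n)/\sqrt n\to\alpha$, where

$$0.882<\alpha<\min_{h>0}F(h).$$

The probabilistic TSP constant satisfies $\beta(p)\le\alpha$ for $0<p\le1$, and $\beta(p)\to\alpha$ as $p\to0$.

The value of $\alpha$ remains unknown. We have not made the gain from wavy strips explicit, and we do not claim that they are optimal.

It would also be interesting to treat the Manhattan metric, where strips give $\min_h(1/h+h/3)=2/\sqrt3$. If no fixed order does better, then averaging over rotations should raise our lower bound to $\pi/\sqrt{12}\approx0.9069$. The zigzag bound of [16] would then be beyond the reach of every fixed order.

## References

[1] J. Beardwood, J. H. Halton and J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55 (1959), 299–327.

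[2] D. J. Bertsimas and L. H. Howell. Further results on the probabilistic traveling salesman problem. *European J. Oper. Res.* 65 (1993), 68–95.

[3] D. J. Bertsimas, P. Jaillet and A. R. Odoni. A priori optimization. *Oper. Res.* 38 (1990), 1019–1033.

[4] N. E. Bowler, T. M. A. Fink and R. C. Ball. Characterization of the probabilistic traveling salesman problem. *Phys. Rev. E* 68 (2003), 036703.

[5] Z. Dong and J. Cao. New bounds for the Euclidean TSP constant. arXiv:2610.02809, 2026.

[6] R. Durbin and D. Willshaw. An analogue approach to the travelling salesman problem using an elastic net method. *Nature* 326 (1987), 689–691.

[7] J. Gao and J. M. Steele. Sums of squares of edge lengths and spacefilling curve heuristics for the traveling salesman problem. *SIAM J. Discrete Math.* 7 (1994), 314–324.

[8] J. Gaudio and C. K. Guan. An improved upper bound for the Euclidean TSP constant using band crossovers. arXiv:2602.11250, 2026.

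[9] H. Haverkort and F. van Walderveen. Locality and bounding-box quality of two-dimensional space-filling curves. *Comput. Geom.* 43 (2010), 131–147.

[10] C. Kravaris. Lower bounds for the universal TSP on the plane. arXiv:2412.16448, 2024.

[11] P. Jaillet. *Probabilistic Traveling Salesman Problems*. Ph.D. thesis, MIT, 1985.

[12] S. J. N. Mosconi and P. Tilli. Γ-convergence for the irrigation problem. *J. Convex Anal.* 12 (2005), 145–158.

[13] L. K. Platzman and J. J. Bartholdi. Spacefilling curves and the planar travelling salesman problem. *J. ACM* 36 (1989), 719–737.

[14] M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958), 171–176.

[15] S. Steinerberger. New bounds for the traveling salesman constant. *Adv. in Appl. Probab.* 47 (2015), 27–36.

[16] J. Yu and J. G. Carlsson. A new upper bound of the Euclidean TSP constant. Preprint.

[17] E. H. Lieb and M. Loss. *Analysis*, second edition. American Mathematical Society, 2001.

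## 6 Appendix

### 6.1 Integration (step-by-step)

We derive (7) from (5). Let $u=|Y-Y'|$, and regard $g=\sqrt{S^2+u^2}$ as a function of $S$. Substituting $YY'=((Y+Y')^2-u^2)/4$ gives

$$B=\mathbb E\Big[\frac{(Y+Y')^2}8\,\partial_S^2(S^2g)-\frac{u^2}8(2g+S\,\partial_Sg)-\frac{S^3}{24}\,\partial_Sg\Big].$$

We have $\mathbb E[(Y+Y')^2\mid u]=(h-u)^2/3$. Integrating by parts against the density $he^{-hs}$ of $S$ yields

$$24B=\mathbb E\Big[g\Big((h-u)^2Z^2-3u^2(1+Z)-\frac{Z^3-3Z^2}{h^2}\Big)\Big].$$

The variable $w=hu$ has density $2(K-w)/K^2$ on $[0,K]$. With $M_j(w)=\mathbb E[Z^j\sqrt{Z^2+w^2}]$, it follows that

$$12h^7B=\int_0^K(K-w)\big[(K-w)^2M_2-3w^2(M_0+M_1)-(M_3-3M_2)\big]dw .$$

Apply the identity $\mathbb E\psi(Z)=\psi(0)+\mathbb E\psi'(Z)$ to $(z^2+w^2)^{3/2}$ and to $z(z^2+w^2)^{3/2}$. Since $M_0=w+R$, this gives

$$M_2=3M_1-w^2R,\qquad M_3-3M_2=w^3+(3-w^2)M_1 .$$

Put $\chi(w)=(K-w)(3(K-w)^2-2w^2-3)$. The integrand becomes

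$$\chi M_1-w^2(K-w)\big((K-w)^2+3\big)R-4w^3(K-w).$$

Now $M_1(0)=2$ and $M_1'=wR$. One more integration by parts gives

$$12h^7B=2\int_0^K\chi-\frac{K^5}5+\int_0^K\Big[\int_w^K\chi-w(K-w)\big((K-w)^2+3\big)\Big]wR(w)\,dw .$$

Here $\int_0^K\chi=\frac7{12}K^4-\frac32K^2$, and the square bracket equals $K^4\Psi(w/K)$. This is (7).

### 6.2 The probabilistic TSP

**Lemma 8.** $\beta(p)\le\alpha$ for $0<p\le1$, and $\beta(p)\to\alpha$ as $p\to0$.

**Proof.** For the upper bound, sort the $N$ customers by a nearly optimal fixed order for $n=\lceil Np+N^{2/3}\rceil$ points. The expected length under a fixed order is nondecreasing in the number of points. By Hoeffding's inequality, more than $n$ customers are present with probability at most $e^{-2N^{1/3}}$. Hence $\beta(p)\le\alpha$.

For the converse, fix $p<1$ and a positive integer $M$, and let $N=Mm^2$ with $m\to\infty$. Cut the unit square into $m^2$ equal square cells, and each cell into $M$ tiles of area $1/N$. In each cell, match as many customers as possible to distinct tiles. The number of customers in a cell has mean $M$ and variance at most $M$, so the unmatched tiles have expected total area at most $M^{-1/2}$.

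Put $\lambda=-\log(1-p)$ and $n=\lambda N$. Order the square by listing first the matched tiles, in the order of the optimal planned tour and lexicographically within each tile. Then list the remaining region along $j=\lceil\sqrt n\,M^{-1/4}\rceil$ equal horizontal strips, in alternating directions.

Take an independent Poisson process of intensity $n$. Given the customers, our order is fixed, so by Lemma 1 its tour through this process has expected length at least $(\alpha-o(1))\sqrt n$.

Call a matched customer present when its tile contains a Poisson point. These events are independent and have probability $p$. Moving each Poisson point in a matched tile to its customer changes each edge length by at most $2\sqrt2/m$. Omitting the unmatched customers does not lengthen the planned tour. Finally, the strip path through any $i$ points of the remaining region has length at most $j+i/j+1$. Therefore

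$$(\alpha-o(1))\sqrt n\le(\beta(p)+o(1))\sqrt{Np}+\frac{2\sqrt2\,n}m+2\sqrt n\,M^{-1/4}+O(1).$$

Dividing by $\sqrt n$ and letting $m\to\infty$ gives

$$\alpha\le\beta(p)\sqrt{p/\lambda}+2\sqrt{2\lambda M}+2M^{-1/4}.$$

Let $p\to0$ and then $M\to\infty$. ∎
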